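\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\med}{med}
\newcommand{\Lap}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\mathrm i}

\title{The Trade-off between Frequency Control and SoC Balance for BESSs on AC Networks: A Communication-Free Droop Law Is Optimal within a Constant Factor under Moderate Load Swings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Battery energy storage systems (BESSs) in an islanded grid are expected to run empty together, never to charge one another, and to hold the frequency at its reference. On an AC network these objectives conflict, because power is redistributed through frequency differences. This paper determines the size of the conflict. The network has constant voltage magnitudes, a BESS at every bus, any connected topology, and possibly lossy lines whose initial angles, including loss angles, are at most $\gamma<\pi/2$. The loads, measured per unit of local initial energy, vary arbitrarily within $\pm\delta$ of a common nominal rate. Let $H\delta$ be the largest steady-state angle swing they cause in the linearized network. If $H\delta\le(\cos\gamma)/16$ and frequency errors are limited to $\epsilon$, the least worst-case imbalance of the relative State of Charge (SoC) lies between $\frac37H\delta^2/\epsilon$ and $27H\delta^2/\epsilon$. The lower bound holds even for a central controller that knows the future. The upper bound is achieved by a saturated droop law that uses no communication, network data or capacity values. This law keeps every BESS discharging when the nominal rate exceeds $5\delta$. For the linearized network on an unbounded horizon, the causal optimum is exactly $H\delta^2/\epsilon$, and the law is within a factor $20$ of it. In that model there are feeders with $n$ buses on which proportional droop loses a factor $\Omega(\sqrt n)$ and every local linear time-invariant controller loses a factor $\Omega(\log n)$.
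\end{abstract}

\begin{center}\textsc{Nomenclature}\end{center}
\begin{tabbing}
\hspace{2.8cm}\=\kill
BESS, SoC\> battery energy storage system, State of Charge\\
$E_i$, $C_i$, $x_i$\> SoC, actual capacity and initial energy\\
$Y_i$, $y_i$\> relative SoC and its deviation from the nominal schedule\\
$P_i$, $r$, $p_i$\> output power, nominal discharge rate and rate deviation\\
$\theta_i$, $u_i$\> angle deviation and frequency error\\
$d_i$, $\delta$\> load deviation and its bound\\
$\epsilon$, $\sigma$\> frequency tolerance and worst-case imbalance\\
$\gamma$, $\kappa$\> bound on the initial line angles, and $1/\cos\gamma$\\
$\Lap$, $H$\> network Laplacian and angle swing per unit of load\\
$k$, $q_i$\> droop gain and controller state\\
$\osc v$\> $\max_iv_i-\min_iv_i$\\
$\one$, $e_i$\> vector of ones and $i$th coordinate vector
\end{tabbing}

\section{Introduction}
A grid supplied by several battery energy storage systems (BESSs) loses part of its capability as soon as one of them is empty. Their States of Charge (SoCs) should therefore stay balanced. This should be achieved without charging one battery from another, which costs energy and cycle life, and without moving the frequency far from its reference. It should also be achieved with capacities that have degraded by unknown amounts.

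An attractive approach gives all SoCs the same relative rate of change, so that they reach zero together \citep{Xing2019,Meng2021}. \citet{Meng2022} adapt this allocation to unknown battery parameters. \citet{Zhang2026a}, whose paper is our starting point, turn it into a frequency droop law and add distributed estimators and a secondary frequency controller. Later schemes impose prescribed performance on the estimators \citep{Zhang2026b,Zhang2026c}.

However, these analyses treat the output power as a quantity that a controller can assign. A grid-forming inverter assigns its frequency. Its power is then fixed by the loads and the phase angles. After a load change the angles must travel to new values, a tight frequency tolerance makes them travel slowly, and meanwhile the SoCs drift apart. Two basic questions follow. How well can any controller meet the objectives together? How much of this performance requires communication?

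Several lines of work come close to these questions. SoC-dependent droop balances batteries without communication \citep{Lu2015}, and \citet{Simpson2013} characterize the synchronization of droop-controlled lossless networks. \citet{Weitenberg2019} and \citet{ZhangModiano2018} quantify trade-offs between power sharing, frequency regulation and speed within families of decentralized integral controllers. Power-limiting droop is analyzed by \citet{Iraniparast2026}, and optimal equilibria of saturated local PI control by \citet{Agner2024}. Performance limits are known for distributed storage under line constraints \citep{Kanoria2011}, for the recovery of synchronism \citep{Peng2026}, and for local feedback in strings and lattices \citep{Seiler2004,Middleton2010,Bamieh2012}. To our knowledge, the least SoC imbalance compatible with a frequency tolerance has not been determined, and no communication-free law has been shown to approach it uniformly over networks.

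This paper answers both questions up to absolute constants. The setting is a network with constant voltage magnitudes whose loads, per unit of local initial energy, vary arbitrarily within $\pm\delta$ of a nominal rate $r$. One static network parameter $H$ governs the answer. The contributions are the following.
\begin{enumerate}
\item[(i)] A saturated droop law is designed in which each BESS uses only its own SoC history and three common constants. Under a static power-flow condition, it preserves synchronism on the nonlinear lossy network, keeps frequency errors within any chosen $\epsilon$, and keeps discharge rates within $r\pm5\delta$. If the angle swing $H\delta$ is at most $(\cos\gamma)/16$, where $\gamma$ bounds the initial line angles, the condition holds and the imbalance is at most $27H\delta^2/\epsilon$ (Theorem~\ref{th:law}).
\item[(ii)] Under the same bound on $H\delta$, no controller can guarantee less than $\frac37H\delta^2/\epsilon$ (Theorem~\ref{th:lower}). Communication, model knowledge and perfect forecasts together are thus worth a factor of at most $63$, whatever the size and topology of the network. In the linearized model we find the exact causal optimum on an unbounded horizon. We also show there that causal controllers with limited frequency error and power cannot guarantee exactly simultaneous depletion (Theorem~\ref{th:exact}).
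\item[(iii)] In the linearized model on an unbounded horizon, no constant factor is possible for proportional droop, even with an ideal common secondary signal. The same holds for arbitrary local linear time-invariant controllers (Theorem~\ref{th:linear}).
\end{enumerate}

Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:main} contains the controller and the performance limits. Section~\ref{sec:cases} evaluates the bounds in three cases, and Section~\ref{sec:end} concludes.

\section{The Description of a BESS Network and Problem Statement}\label{sec:model}
\subsection{Frequency-controlled BESSs on an AC network}
Consider $n\ge2$ BESSs, one at each bus of a reduced AC network with constant voltage magnitudes:
\begin{subequations}\label{eq:phys}
\begin{align}
C_i\dot E_i&=-P_i,\\
P_i&=L_i(t)+\sum_jA_{ij}\sin(\alpha_{ij}+\theta_i-\theta_j),\\
\dot\theta_i&=u_i=\omega_i-\omega^r,\qquad\theta_i(0)=0.
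\end{align}
\end{subequations}
Here $E_i$ is the SoC and $C_i$ is the actual capacity. The local load $L_i$ includes the constant part of the losses. The frequency $\omega_i$ is the control input and $\omega^r$ is its reference. The coefficient $A_{ij}=A_{ji}\ge0$ is the product of two voltage magnitudes and the magnitude of the line admittance. The angle $\alpha_{ij}$ is the initial phase difference between buses $i$ and $j$ minus the loss angle of the line. We do not require $\alpha_{ij}=-\alpha_{ji}$, so lines may be lossy.

\subsection{The unified relative rate and the SoC imbalance}
Let $x_i=C_iE_i(0)>0$, and let $Y_i=E_i/E_i(0)$ be the relative SoC. The allocation of \citet{Zhang2026a} requires $\dot E_i/E_i=\dot E_j/E_j$ at all times. This is equivalent to $Y_i=Y_j$ at all times, so we call $\osc Y$ the \emph{imbalance}. When the first battery is empty, the imbalance is the largest fraction of initial energy left in another one.

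Fix a nominal discharge rate $r$. Put $p_i=P_i/x_i-r$ and $y_i=Y_i-1+rt$. Then $\osc y=\osc Y$, and \eqref{eq:phys} becomes
\begin{equation}\label{eq:sys}
\dot\theta=u,\qquad\dot y=-p,\qquad p=f(\theta)+d(t),\qquad\theta(0)=y(0)=0,
\end{equation}
where
\[
f_i(\theta)=\sum_j\frac{A_{ij}}{x_i}\big[\sin(\alpha_{ij}+\theta_i-\theta_j)-\sin\alpha_{ij}\big],\qquad
d_i=\frac{L_i+\sum_jA_{ij}\sin\alpha_{ij}}{x_i}-r.
\]
Thus $r+d_i(t)$ is the rate at which BESS $i$ would discharge if the angles were frozen. Any initial sharing error is part of $d$. Given $\delta>0$, a load is \emph{admissible} if $d$ is measurable and $\|d(t)\|_\infty\le\delta$ for all $t$. In particular, it may switch arbitrarily often.

\subsection{Control objectives}
\begin{problem}\label{prob}
Given $\epsilon>0$, design a controller that meets the following objectives for every admissible load.
\begin{enumerate}
\item[(1)] The frequency stays within tolerance, that is, $|u_i|\le\epsilon$ for all $i$.
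\item[(2)] No BESS changes its mode, that is, $P_i>0$ for all $i$.
\item[(3)] The worst-case imbalance $\sigma=\sup_d\sup_{t\ge0}\osc y(t)$ is as small as possible.
\end{enumerate}
\end{problem}
A controller is \emph{causal} if $u$ on $[0,t]$ depends only on $d$ on $[0,t]$. Such a controller may know the whole model and all present loads.

\begin{remark}
System \eqref{eq:sys} is defined for all $t\ge0$ and describes the batteries until the first one is empty. The unbounded horizon only strengthens our upper bounds. Among the lower bounds, Theorems~\ref{th:lower} and \ref{th:exact}(b) concern finite times. The others use the unbounded horizon as the idealization of a long discharge.
\end{remark}

\section{Control scheme design and performance limits}\label{sec:main}
\subsection{Graph theory}
\begin{assumption}\label{as:graph}
The graph with edges $\{(i,j):A_{ij}>0\}$ is connected, and $|\alpha_{ij}|\le\gamma<\pi/2$ on every edge.
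\end{assumption}
Put $\kappa=1/\cos\gamma$ and $w_{ij}=A_{ij}\cos\alpha_{ij}/x_i$. The Jacobian of $f$ at $0$ is the generally nonsymmetric Laplacian
\[
(\Lap\theta)_i=\sum_jw_{ij}(\theta_i-\theta_j).
\]
The \emph{linearized model} is \eqref{eq:sys} with $f(\theta)$ replaced by $\Lap\theta$. By the Perron--Frobenius and Gershgorin theorems, $0$ is a simple eigenvalue of $\Lap$ and all others have positive real part. Also, $\mu^T\Lap=0$ for a positive vector $\mu$ with $\mu^T\one=1$. Hence, for $a\ne b$, there is exactly one vector $\phi=\phi^{ab}$ with
\[
\Lap^T\phi=e_a-e_b,\qquad\one^T\phi=0.
\]
Define
\begin{equation}\label{eq:H}
H=\max_{a\ne b}\|\phi^{ab}\|_1.
\end{equation}
For all vectors $\theta$ and $v$ we then have
\begin{equation}\label{eq:dual}
\theta_a-\theta_b=\phi^T\Lap\theta,\qquad|\phi^Tv|\le\tfrac H2\osc v,\qquad\osc\theta\le\tfrac H2\osc\Lap\theta.
\end{equation}
The last inequality is sharp: for a pair attaining \eqref{eq:H}, solve $\Lap\theta=\sign\phi-(\mu^T\sign\phi)\one$. The linearized model has equal rates exactly when $\Lap\theta+d\in\mathbb R\one$. So $H\delta$ is the largest angle swing $\osc\theta$ needed to share an admissible constant load. For lossless networks, $H$ is one of the classical mixing times of the Markov chain generated by $-\Lap$ \citep[Chapter~4]{AldousFill}.

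The next lemma controls the nonlinearity with constants that do not depend on $n$. Its proof is a discrete Caccioppoli estimate based on Kato's inequality.

\begin{lemma}\label{lem:Q}
Let Assumption~\ref{as:graph} hold. Let $\phi=\phi^{ab}$, $\nu_i=|\phi_i|$ and $Q=\sum_{i,j}\nu_iw_{ij}(\theta_i-\theta_j)^2$. For any real $c$, put $\hat\theta=\theta-c\one$ and $R=\|\hat\theta\|_\infty$. Then
\begin{subequations}
\begin{align}
|\phi^Tf(\theta)-(\theta_a-\theta_b)|&\le\tfrac\kappa2Q,\label{eq:Qa}\\
(1-\kappa R)Q&\le2\sum_i\nu_i\hat\theta_if_i(\theta)+2R^2.\label{eq:Qb}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Let $\Gamma_i=\sum_jw_{ij}(\theta_i-\theta_j)^2$. Taylor's formula and $A_{ij}/x_i\le\kappa w_{ij}$ give $|f_i-(\Lap\theta)_i|\le\frac\kappa2\Gamma_i$. With \eqref{eq:dual}, this proves \eqref{eq:Qa}.

By the triangle inequality,
\[
(\Lap^T\nu)_j=|\phi_j|\sum_lw_{jl}-\sum_iw_{ij}|\phi_i|\le|(\Lap^T\phi)_j|.
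\]
The positive entries of $\Lap^T\nu$ therefore sum to at most $2$. All its entries sum to zero, so its negative entries sum to at least $-2$. Let $\hat\theta^2$ be the vector of squared entries. Since $\Gamma_i=2\hat\theta_i(\Lap\theta)_i-(\Lap\hat\theta^2)_i$,
\[
Q=2\sum_i\nu_i\hat\theta_i(\Lap\theta)_i-(\Lap^T\nu)^T\hat\theta^2\le2\sum_i\nu_i\hat\theta_if_i+\kappa RQ+2R^2.\qedhere
\]
\end{proof}

Call $\theta$ \emph{cohesive} if $|\alpha_{ij}+\theta_i-\theta_j|<\pi/2$ on every edge. Let $\mathcal K$ be the path component of $0$ in $\{\theta:\|f(\theta)\|_\infty\le4\delta\}$, and put $\Theta=\sup_{\theta\in\mathcal K}\osc\theta$. The following condition concerns only the static power flow.

\begin{assumption}\label{as:flow}
Every $\theta\in\mathcal K$ is cohesive.
\end{assumption}

\begin{lemma}\label{lem:static}
Let Assumption~\ref{as:graph} hold and let $\kappa H\delta\le1/16$. Then Assumption~\ref{as:flow} holds and $\Theta\le\frac{16}3H\delta$.
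\end{lemma}
\begin{proof}
Suppose that $\|f(\theta)\|_\infty\le4\delta$ and that $S=\osc\theta=\theta_a-\theta_b$ satisfies $0<\kappa S<1$. Lemma~\ref{lem:Q} with $R=S/2$ gives
\[
S\le4H\delta+\tfrac\kappa2Q,\qquad(1-\tfrac\kappa2S)Q\le4H\delta S+\tfrac12S^2.
\]
Eliminating $Q$ yields $S(1-\frac34\kappa S)\le4H\delta\le1/(4\kappa)$. This excludes $\frac13<\kappa S<1$. By continuity along paths from $0$, we have $\kappa S\le\frac13$ throughout $\mathcal K$. The same inequality then gives $\frac34S\le4H\delta$. Finally, $S\le\frac13\cos\gamma<\frac\pi2-\gamma$, so $\theta$ is cohesive.
\end{proof}

\subsection{Communication-free control scheme}
The saturated droop controller of BESS $i$ is
\begin{subequations}\label{eq:law}
\begin{align}
q_i&=ky_i-\theta_i,\qquad k=\frac{\epsilon}{5\delta},\\
u_i&\in\epsilon\,\Sign\big(\med\{-3\delta-p_i,\;q_i,\;3\delta-p_i\}\big).
\end{align}
\end{subequations}
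Here $\med$ is the median, and $\Sign$ is the sign function with $\Sign(0)=[-1,1]$. In particular,
\begin{equation}\label{eq:rules}
\begin{aligned}
u_i&=-\epsilon&&\text{if }p_i>3\delta,&&\text{or if }q_i<0\text{ and }p_i>-3\delta,\\
u_i&=+\epsilon&&\text{if }p_i<-3\delta,&&\text{or if }q_i>0\text{ and }p_i<3\delta.
\end{aligned}
\end{equation}
The BESS obtains $y_i$ and $p_i=-\dot y_i$ from its own SoC. It obtains $\theta_i$ by integrating its own frequency command, as in decentralized integral control. Apart from $r$, $\delta$ and $\epsilon$, it needs no data.

The right-hand side of \eqref{eq:sys} with \eqref{eq:law} is measurable in $t$ and upper semicontinuous in the state. It has nonempty compact convex values and at most linear growth. Such an inclusion has absolutely continuous solutions on $[0,\infty)$ \citep{Deimling1992}. The following result applies to all of them.

\begin{theorem}\label{th:law}
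Let Assumptions~\ref{as:graph} and \ref{as:flow} hold. For every $\epsilon>0$ and every admissible load, every solution of \eqref{eq:sys} with \eqref{eq:law} is cohesive at all times and satisfies
\[
|u_i|\le\epsilon,\qquad|p_i|\le5\delta,\qquad\osc y\le\frac{5\delta\Theta}{\epsilon}.
\]
In particular, no BESS changes its mode if $r>5\delta$. If $\kappa H\delta\le1/16$, then Assumption~\ref{as:flow} is automatic and $\sigma\le27H\delta^2/\epsilon$. In the linearized model, under Assumption~\ref{as:graph} alone, $|p_i|\le5\delta$ and $\sigma\le20H\delta^2/\epsilon$.
\end{theorem}

\begin{proof}
Statements about derivatives hold almost everywhere. We repeatedly use the following fact. An absolutely continuous function that is initially nonpositive, and has nonpositive derivative wherever it is positive, remains nonpositive.

\emph{Step 1: the frequency limit bounds the flows.} While $\theta$ is cohesive,
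\[
\frac{d}{dt}f_i(\theta)=\sum_j\frac{A_{ij}}{x_i}\cos(\alpha_{ij}+\theta_i-\theta_j)\,(u_i-u_j)
\]
has nonnegative weights. All $u_j$ lie in $[-\epsilon,\epsilon]$. Hence
\begin{equation}\label{eq:max}
u_i=-\epsilon\ \Rightarrow\ \dot f_i\le0,\qquad u_i=\epsilon\ \Rightarrow\ \dot f_i\ge0.
\end{equation}
If $f_i>4\delta$, then $p_i>3\delta$ and so $u_i=-\epsilon$. Thus $f_i\le4\delta$ persists, and by symmetry so does $f_i\ge-4\delta$. At a first non-cohesive time, $\theta$ would therefore belong to $\mathcal K$, contrary to Assumption~\ref{as:flow}. So $\theta(t)\in\mathcal K$ for all $t$. It follows that $\osc\theta\le\Theta$ and $|p_i|\le5\delta$.

\emph{Step 2: a nonzero controller state forces a large corrective flow.} We claim that at all times
\begin{equation}\label{eq:comp}
q_i<0\ \Rightarrow\ f_i\le-2\delta,\qquad q_i>0\ \Rightarrow\ f_i\ge2\delta.
\end{equation}
The function $\min\{-q_i,\,f_i+2\delta\}$ vanishes at $t=0$. Where it is positive, $q_i<0$ and $p_i>-3\delta$, so $u_i=-\epsilon$. There $\dot f_i\le0$ by \eqref{eq:max}, and $\dot q_i=\epsilon-kp_i\ge0$ by Step~1. The function therefore never becomes positive. This proves the first implication, and the second is symmetric.

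\emph{Step 3: the rates of the emptiest and the fullest BESS.} Let $j$ minimize $y$ at some time. If $q_j<0$, then $p_j\le-\delta$ by \eqref{eq:comp}.

Suppose instead that $q_j\ge0$, and let $l$ minimize $\theta$. The sine increases on $(-\pi/2,\pi/2)$, so $f_l\le0$. Then $q_l\le0$ by \eqref{eq:comp}, and
\[
\theta_j\le ky_j\le ky_l\le\theta_l.
\]
Thus $j$ also minimizes $\theta$, which gives $f_j\le0$ and $p_j\le\delta$.

Together with the symmetric argument, this shows that every minimizer $j$ and every maximizer $i$ of $y$ satisfy
\begin{equation}\label{eq:ext}
p_j\le\delta,\qquad p_i\ge-\delta,\qquad q_j<0\Rightarrow p_j\le-\delta,\qquad q_i>0\Rightarrow p_i\ge\delta.
\end{equation}

\emph{Step 4: the imbalance.} The function $D=\osc y$ is Lipschitz, and $\dot D=p_j-p_i$ for such $i$ and $j$. If $kD>\Theta$, then
\[
q_i-q_j=kD-(\theta_i-\theta_j)>0,
\]
so $q_i>0$ or $q_j<0$. In both cases \eqref{eq:ext} gives $p_j\le p_i$, that is, $\dot D\le0$. Hence $D\le\Theta/k=5\delta\Theta/\epsilon$ at all times.

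If $\kappa H\delta\le1/16$, Lemma~\ref{lem:static} gives $D\le\frac{80}3H\delta^2/\epsilon$. In the linearized model, \eqref{eq:max} and the signs of $f$ at the extremes of $\theta$ hold everywhere. The same four steps apply, with $\Theta\le4H\delta$ by \eqref{eq:dual}.
\end{proof}

\begin{remark}\label{rem:droop}
Until $|p_i|$ first reaches $3\delta$, we have $q_i=0$ and $u_i=-kp_i$. This is proportional droop with gain $k/x_i$ on the power. The SoC-dependent gain of \citet{Zhang2026a} has this form along balanced trajectories. The new feature is what happens at the threshold. The BESS then moves at the edge of the common frequency band, where no neighbor can outrun it, and $q_i$ records the energy to be made up later.
\end{remark}

\begin{remark}
Ideal switching is not needed. Let $\eta\ge0$ and $\lambda\ge2\eta\max_i\sum_jA_{ij}/x_i$, and suppose that $\|d\|_\infty\le\delta-\lambda$. Let $|u_i|\le\epsilon$, and require \eqref{eq:rules} only when its inequalities hold with margin $\lambda$ in $p_i$ and margin $\eta$ in $q_i$. Step~1 is unchanged, and Step~2 gives \eqref{eq:comp} for $|q_i|>\eta$. In Step~3, $q_j\ge-\eta$ gives $\theta_j\le\min\theta+2\eta$, hence $f_j\le\lambda$ and again $p_j\le\delta$. So the bounds hold with $\Theta+2\eta$ in place of $\Theta$. This covers thin boundary layers and small bounded errors in $p_i$ and $q_i$.
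\end{remark}

\subsection{Limits of all control schemes}
The next result applies to every input signal, however it is computed. It does not require the competing controller to respect objective (2) or to remain cohesive.

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:graph} hold, let $\beta=\kappa H\delta\le1/16$, and put $\tau=H\delta/(2\epsilon)$. There is a constant admissible load such that, for every measurable $u$ with $\|u(t)\|_\infty\le\epsilon$, the solution of \eqref{eq:sys} satisfies
\[
\max_{0\le t\le\tau}\osc y(t)\ge\Big(1-\frac{13}6\beta\Big)\frac{H\delta^2}{2\epsilon}.
\]
Consequently, the infimum $\sigma^*$ of $\sigma$ over all controllers meeting objective (1), causal or not, satisfies
\begin{equation}\label{eq:main}
\frac37H\delta^2\le\epsilon\sigma^*\le27H\delta^2,
\end{equation}
and the controller \eqref{eq:law} achieves $\sigma\le63\sigma^*$.
\end{theorem}

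\begin{proof}
Let $\phi=\phi^{ab}$ attain \eqref{eq:H}, take $d=\delta\sign\phi$, and denote the maximum in the statement by $M$. We have $\osc\theta(t)\le2\epsilon t$. By \eqref{eq:dual} and \eqref{eq:Qa},
\begin{equation}\label{eq:low1}
\frac H2M\ge-\phi^Ty(\tau)\ge\int_0^\tau\Big(H\delta-2\epsilon t-\frac\kappa2Q\Big)dt=\frac H2\delta\tau-\frac\kappa2\int_0^\tau Q\,dt.
\end{equation}
To bound the last integral, apply \eqref{eq:Qb} with $c=\nu^T\theta/H$. Then $\nu^T\hat\theta=0$ and $R\le2\epsilon t\le H\delta$.

A mean absolute deviation is at most half the range. Hence every $v$ with $\nu^Tv=0$ satisfies
\[
\sum_i\nu_i|v_i|\le\frac H2\osc v,\qquad\Big|\sum_i\nu_iv_iy_i\Big|\le\frac H4\osc v\,\osc y.
\]
We use these inequalities for $\hat\theta$ and for its derivative $\hat u$. Substituting $f=-\dot y-d$ and integrating by parts gives
\begin{align*}
\int_0^\tau\sum_i\nu_i\hat\theta_if_i\,dt
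&=-\sum_i\nu_i\hat\theta_i(\tau)y_i(\tau)+\int_0^\tau\sum_i\nu_i(\hat u_iy_i-\hat\theta_id_i)\,dt\\
&\le H\epsilon\tau M+\tfrac12H\delta\epsilon\tau^2.
\end{align*}
Therefore
\[
(1-\beta)\int_0^\tau Q\,dt\le2H\epsilon\tau M+H\delta\epsilon\tau^2+\tfrac83\epsilon^2\tau^3=H^2\delta\big(M+\tfrac76\delta\tau\big).
\]
Inserting this in \eqref{eq:low1} yields $M\ge\delta\tau-\frac\beta{1-\beta}(M+\frac76\delta\tau)$, which is $M\ge(1-\frac{13}6\beta)\delta\tau$. Since $\frac12(1-\frac{13}{96})>\frac37$, the remaining claims follow from Theorem~\ref{th:law}.
\end{proof}

In the linearized model the causal problem can be solved exactly. The energy left at depletion and the rate window $\pm5\delta$ also turn out to have the right order.

\begin{theorem}\label{th:exact}
Consider the linearized model under Assumption~\ref{as:graph}, and causal controllers that meet objective (1).
\begin{enumerate}
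\item[(a)] The minimum of $\sigma$ is exactly $H\delta^2/\epsilon$.
\item[(b)] Let $5\delta\le r$ and $rH\delta\le\epsilon$. Suppose that the controller respects the ratings $P_i\le2rx_i$. Then the supremum over admissible loads of the imbalance at the time when the first battery is empty is at least $H\delta^2/(24\epsilon)$.
\item[(c)] If $\sigma<\infty$, the infimum of $p_i(t)$ over buses, times and admissible loads is at most $-(3-2/n)\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi=\phi^{ab}$ attain \eqref{eq:H} and put $z=-\phi^Ty$. Then
\[
\dot z=\theta_a-\theta_b+\phi^Td,\qquad|z|\le\tfrac H2\osc y.
\]

(a) Suppose that $\sigma<\infty$, and apply $d=-\delta\sign\phi$. Since $z$ is bounded, for each small $\eta>0$ there is a time $t_0$ with $\dot z(t_0)\ge-\eta$. Reverse the load after $t_0$. By causality the state at $t_0$ is unchanged, and $\dot z(t_0+s)\ge2H\delta-\eta-2\epsilon s$ for $s>0$. Thus $z$ increases by at least $(2H\delta-\eta)^2/(4\epsilon)$. This is at most $H\sigma$. Letting $\eta\to0$ gives $\sigma\ge H\delta^2/\epsilon$.

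For the converse, let $Zv$ be the zero-sum solution of $\Lap\theta=v-(\mu^Tv)\one$. Then $\osc Zv\le H\|v\|_\infty$. Put $\tau=H\delta/\epsilon$, extend $d$ by zero to negative times, and choose
\[
u(t)=-\frac1\tau Z\big(d(t)-d(t-\tau)\big)+c(t)\one.
\]
We have $\osc u\le2\epsilon$, so centering with $c(t)$ gives $\|u\|_\infty\le\epsilon$. Up to multiples of $\one$,
\[
p(t)=d(t)-\frac1\tau\int_{t-\tau}^td(s)\,ds,\qquad y(t)=-\int_0^\tau\Big(1-\frac s\tau\Big)d(t-s)\,ds.
\]
Hence $\osc y\le\delta\tau=H\delta^2/\epsilon$.

(b) Let $\rho$ be the supremum in question. Since $H\delta^2/\epsilon\le1$, we may assume $\rho\le\frac12$. Consider loads with $\mu^Td=0$, for which $\mu^TY(t)=1-rt$. The first depletion occurs at a time $T\le1/r$ with $1-rT\le\rho$. So $t_1=(1-\rho)/r$ satisfies $0\le T-t_1\le\rho/r$. The ratings then give $0\le Y_i(t_1)\le3\rho$, and hence $|z(t_1)|\le\frac32H\rho$.

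Let $g=\frac12(\sign\phi-(\mu^T\sign\phi)\one)$. Then $\|g\|_\infty\le1$, $\mu^Tg=0$ and $\phi^Tg=H/2$. Put $\tau=H\delta/(4\epsilon)\le t_1$. Compare the two loads that vanish up to time $t_1-\tau$ and equal $\pm\delta g$ afterwards. Their solutions agree at $t_1-\tau$ by causality. Therefore
\[
3H\rho\ge z^+(t_1)-z^-(t_1)\ge\int_0^\tau(H\delta-4\epsilon s)\,ds=\frac{H^2\delta^2}{8\epsilon}.
\]

(c) Choose $i$ with $\mu_i\le1/n$. Apply $d_i=\delta$ and $d_j=-\delta$ for $j\ne i$. Since $\osc y$ is bounded and $\mu^Tp=\mu^Td$, the time average of $p_i$ tends to $\mu^Td$. So the time average of $(\Lap\theta)_i$ tends to $-2(1-\mu_i)\delta$. For each $\eta>0$ there is thus a time at which $(\Lap\theta)_i<-2(1-\mu_i)\delta+\eta$. Switch $d_i$ to $-\delta$ at that time. By continuity of $\theta$, we get $p_i<-(3-2\mu_i)\delta+\eta$ just afterwards.
\end{proof}

\begin{remark}
Part (b) does not contradict the results in which the power is assigned directly. It shows that their exact simultaneous depletion does not survive when power is delivered through an AC network with limited frequency errors and switching loads. Better estimators cannot remove the obstruction, because the controllers in Theorem~\ref{th:exact} already know every present quantity.
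\end{remark}

\subsection{Limits of linear control schemes}
It remains to ask whether a conventional controller could replace \eqref{eq:law}. Consider a feeder with $n=3m+1$ buses, $m\ge1$, whose only nonzero weights are
\begin{equation}\label{eq:feeder}
w_{j,j-1}=2,\qquad w_{j-1,j}=1,\qquad2\le j\le n.
\end{equation}
This arises for lossless lines with $\alpha_{ij}=0$ and $x_j=A_{j,j+1}=2^{-j}$. It also arises for identical BESSs on identical lossy lines that carry a through-flow, with $x_j=1$, $A_{j-1,j}=2$, $\alpha_{j,j-1}=0$ and $\alpha_{j-1,j}=-\pi/3$.

We need two standard facts.

\begin{lemma}[\citealp{Desoer1975}]\label{lem:gain}
Suppose that a linear time-invariant system with a rational transfer row vector $F$ maps every input with $\sup_t\|d(t)\|_\infty\le1$ to a scalar output bounded by $M$. Then $\|F(s)\|_1\le M$ for $\operatorname{Re}s\ge0$.
\end{lemma}

\begin{lemma}[\citealp{Garnett1981}]\label{lem:poisson}
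Let $\Psi\not\equiv0$ be a proper real rational function without poles in $\operatorname{Re}s\ge0$. Then, for $s_0>0$,
\[
\log|\Psi(s_0)|\le\frac2\pi\int_0^\infty\frac{s_0\log|\Psi(\im\xi)|}{s_0^2+\xi^2}\,d\xi.
\]
\end{lemma}

\begin{theorem}\label{th:linear}
Consider the linearized model of the feeder \eqref{eq:feeder}. Let a controller meet objective (1) for all $t\ge0$, with worst-case imbalance $\sigma<\infty$.
\begin{enumerate}
\item[(a)] Suppose that $u=-kp+v(t)\one$, with any gain $k>0$ and any common secondary signal $v$. Then some admissible load drives $p_{m+1}$ below $-\sqrt m\,\delta/6$, and
\[
\epsilon\sigma\ge\frac{\sqrt m}{12}H\delta^2.
\]
\item[(b)] Suppose that $m>8$ and $u_i=-G_i(s)p_i$, with zero initial controller states. The $G_i$ are arbitrary proper real rational functions, which may differ between buses and may be tuned to the network. Then
\[
\epsilon\sigma\ge\frac{\log(m/8)}{2700}H\delta^2.
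\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The signal $v$ affects neither $p$ nor the differences of the $u_i$, so these can be computed with $v=0$. Let $\xi=m^{-1/2}$ and
\[
\zeta_j=\max\Big\{0,\,1-\frac{|j-m-1|}m\Big\}e^{-\im\xi j}.
\]
The envelope vanishes at both ends of the feeder and changes by at most $1/m$ between neighbors. Also, $3-2e^{\im\xi}-e^{-\im\xi}=3(1-\cos\xi)-\im\sin\xi$. Hence
\[
\|(\Lap+\im\sin\xi\,I)\zeta\|_\infty\le\frac32\xi^2+\frac3m=\frac9{2m}.
\]
It follows that $\theta^*(t)=\frac29m\delta\operatorname{Re}(\zeta e^{\im kt\sin\xi})$ solves $\dot\theta=-k(\Lap\theta+d)$ for an admissible load.

The corresponding rate deviation is $p^*=-\dot\theta^*/k$. It vanishes at bus $1$ and has amplitude $\frac29m\delta\sin\xi>\sqrt m\,\delta/6$ at bus $m+1$. Since $\Lap e^{-k\Lap t}\to0$, the solution starting at $0$ satisfies $p-p^*\to0$. This proves the first claim. As $\osc u=k\osc p$, it also gives $2\epsilon\ge k\sqrt m\,\delta/6$.

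Now let $\phi=\phi^{ab}$ attain \eqref{eq:H} and apply $d=\delta\sign\phi$. Then $p=e^{-k\Lap t}d$ tends to a multiple of $\one$, so $\theta_a-\theta_b=\phi^T(p-d)\to-H\delta$. Since $ky-\theta\in\mathbb R\one$, we get $\sigma\ge H\delta/k$. Multiplying the two bounds proves (a).

(b) Rescaling loads and time preserves the controller class and the ratio $\epsilon\sigma/\delta^2$. So we may take $\delta=\epsilon=1$.

\emph{Step 1: the size of $H$.} At an index $j$ that maximizes $|\theta_j-\theta_{j-1}|$, \eqref{eq:feeder} gives $|\theta_j-\theta_{j-1}|\le|(\Lap\theta)_j|$. Moreover, $\|\Lap\theta\|_\infty\le\osc\Lap\theta$, because $\mu^T\Lap\theta=0$. So $\osc\theta\le3m\osc\Lap\theta$, and the sharpness of \eqref{eq:dual} gives $H\le6m$.

Put $\psi_j=\frac12\min\{\max\{j-m-1,0\},m\}$, $g=\Lap\psi$ and $\phi=\phi^{n1}$. Then $\|g\|_\infty\le1$, the support of $g$ lies in $[m+1,n-m]$, and $\phi^Tg=m/2$. In particular, $H\ge m/2$.

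\emph{Step 2: SoC balance forces tracking at low frequencies.} Let $K=\operatorname{diag}(G_i)/s$. The transfer matrix from $d$ to $\theta$ is $-T$, where
\[
T=(I+K\Lap)^{-1}K=K(I+\Lap K)^{-1}.
\]
Define $\Psi=\frac2m(e_n-e_1)^TTg$. For loads $d(t)=h(t)g$ with $|h|\le1$, the transfer function from $h$ to $\phi^Ty$ is $-m(1-\Psi)/(2s)$. This output is bounded by $H\sigma/2\le3m\sigma$. By Lemma~\ref{lem:gain},
\begin{equation}\label{eq:lowfreq}
|1-\Psi(s)|\le\frac{|s|}{2s_0}\quad\text{for }\operatorname{Re}s\ge0,\qquad s_0=\frac1{12\sigma}.
\end{equation}
Theorem~\ref{th:exact}(a) gives $\sigma\ge H\ge m/2$, so $s_0\le1/(6m)$.

\emph{Step 3: the frequency limit forces decay along the feeder.} We use the weighting method of \citet{Combes1973}. Let $\|\cdot\|$ be the maximum absolute row sum, and fix $\xi>0$. Lemma~\ref{lem:gain}, applied to each $u_i$, gives $\|T(\im\xi)\|\le1/\xi$.

Put $\lambda=1+\xi/6$, and let $W$ be $\operatorname{diag}(\lambda^{j})$ or $\operatorname{diag}(\lambda^{-j})$. Write $\Lap_W=W\Lap W^{-1}$ and $T_W=WTW^{-1}$. Then $\|\Lap_W-\Lap\|\le3(\lambda-1)=\xi/2$. Since $K$ is diagonal, $T_W=K(I+\Lap_WK)^{-1}$. This gives the identity of rational matrices
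\[
T-T_W=T(\Lap_W-\Lap)T_W.
\]
At $s=\im\xi$ it yields $\|T_W\|\le1/\xi+\frac12\|T_W\|$, so $\|T_W\|\le2/\xi$. The support of $g$ is at distance at least $m$ from buses $1$ and $n$. Using one choice of $W$ for each end, we obtain
\begin{equation}\label{eq:highfreq}
|\Psi(\im\xi)|\le\frac8{m\xi}\Big(1+\frac\xi6\Big)^{-m}\le e^{-m\xi/7}\quad\text{for }\frac8m\le\xi\le1.
\end{equation}

\emph{Step 4: the two requirements conflict.} By \eqref{eq:lowfreq}, Lemma~\ref{lem:poisson} applies, $|\Psi(s_0)|\ge\frac12$, and $|\Psi(\im\xi)|\le1+\xi/(2s_0)$. On $[8/m,1]$ we use \eqref{eq:highfreq} and $s_0^2+\xi^2\le2\xi^2$. This gives
\[
-\log2\le\frac2\pi\int_0^\infty\frac{\log(1+x/2)}{1+x^2}\,dx-\frac{ms_0}{7\pi}\log\frac m8.
\]
The first term on the right is at most $1$, because $\log(1+x/2)\le\sqrt{x/2}$. Hence
\[
\sigma\ge\frac{m\log(m/8)}{84\pi(1+\log2)}\ge\frac{H\log(m/8)}{2700}.\qedhere
\]
\end{proof}

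\begin{remark}
Part (b) covers droop with filters or virtual inertia, local leaky integrators, and set points that depend linearly on $y_i$. Integral constraints of this kind are familiar from string stability \citep{Seiler2004,Middleton2010}. Here they separate linear from nonlinear local control, since \eqref{eq:law} achieves $20H\delta^2$ on the same feeders. The constants are not optimized, and the separation is a statement about scaling with $n$. Part (a) also shows that, for any fixed positive ratio $\delta/r$, proportional droop can force a BESS into charging on a long enough feeder of this family.
\end{remark}

\section{Some worked cases}\label{sec:cases}
The following values are computed from the theorems, and no simulation is involved.

\subsection{Case 1. BESSs on a Common Bus}
Identical BESSs joined to a common bus by identical lossless lines reduce to a complete graph with equal weights $w$ when their initial phases agree. Then $\phi^{ab}=(e_a-e_b)/(nw)$ and $H=2/(nw)$. The trade-off depends only on the total coupling $nw$ of a BESS.

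\subsection{Case 2. A Uniform Feeder}
Consider a path with all weights equal to $w$, and let $a>b$. The increments $\phi_{j+1}-\phi_j$ equal $1/w$ for $b\le j<a$ and vanish elsewhere. As $\phi$ is nondecreasing with zero sum,
\[
\|\phi\|_1=\frac2n\max_l\sum_{i\le l<j}(\phi_j-\phi_i).
\]
This is largest for $(a,b)=(n,1)$, so $H=\lfloor n^2/4\rfloor/w$. In the linearized model with fixed $\delta$ and $\epsilon$, the best possible imbalance therefore grows quadratically with the length of the feeder.

\subsection{Case 3. Numerical Values for Ten BESSs}
In Case~2, take $n=10$, $x_i=100$~kWh, $A_{j,j+1}=2$~MW and $\alpha_{ij}=0$. Let each load vary arbitrarily between $21$ and $29$~kW. Then $r=0.25$~h$^{-1}$, $\delta=0.04$~h$^{-1}$ and $H=1.25$~h. Thus $\kappa H\delta=0.05<1/16$ and $r>5\delta$.

For a tolerance of $10$~mHz, $H\delta^2/\epsilon$ is about $8.8\times10^{-6}$. Under \eqref{eq:law}, every output of the nonlinear network stays between $5$ and $45$~kW. When the first battery is empty, no other holds more than $24$~Wh. No message is exchanged.

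\section{Conclusions}\label{sec:end}
For BESSs on an AC network with constant voltage magnitudes and $\kappa H\delta\le1/16$, the product of the frequency tolerance and the best worst-case SoC imbalance equals $H\delta^2$ up to absolute constants. A saturated droop law reaches this limit within a constant factor without communication or knowledge of the capacities, and it prevents mode changes when $r>5\delta$. In the linearized model the causal limit is exactly $H\delta^2$, and local linear time-invariant controllers cannot stay within a constant factor of it on all networks.

The results have limits. Optimality refers to loads bounded in proportion to the local initial energy. For a smaller load set the upper bounds remain valid but need not be tight. The law keeps the frequency in an arbitrarily narrow band but does not remove an offset inside that band. Theorems~\ref{th:exact} and \ref{th:linear} are proved only for the linearized model. Voltage dynamics, inner control loops and clock drift are not modeled. The best constant for communication-free control, which lies between $1$ and $20$ in the linearized model, remains open.

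\end{document}
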